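# A Short Proof of the Regret Bound for Online Tracking of Muscle Contraction Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective: We simplify the proof of the main theorem of Gokcesu, Gokcesu, Ertan and Ergeneci, which bounds the regret of their EMG tracking algorithm by $7M^2(2C+1)\log^2(2T)$ over $T$ samples with $C$ contractions. Methods: A change of units turns the gradient bound, the curvature bound and the learning rate into $1$. One potential then controls an expert's estimate together with its weight, and the expert to follow is read from the binary digits of the time index. Results: We obtain the full theorem, for the same algorithm and parameters, from one short lemma. Conclusion: The analysis needs no expansion over expert sequences, no recursively built covering and no optimization over segment lengths. Significance: The proof uses only elementary calculus. It also bounds the regret on each contraction separately.**

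## I. Introduction

The power of an electromyography (EMG) signal indicates how strongly a muscle is contracted. Gokcesu, Gokcesu, Ertan and Ergeneci [1] track this power online by mixing logarithmically many gradient descent experts, which restart with different periods. Their main result [1, Theorem 3] compares the mixture with an oracle that knows the timing and the level of all $C$ contractions. For every bounded signal of length $T$, the excess log-loss is at most $7M^2(2C+1)\log^2(2T)$, where $M$ bounds the inverse variance.

The literature has two main approaches to such bounds. The first treats a weight-sharing rule [2] as a mixture over all sequences of experts. One constructs a good sequence, counts its switches, and bounds its prior weight and its loss. This is the approach of [1], of György, Linder and Lugosi [3], and of the later papers [4], [5].

The second approach, due to Hazan and Seshadhri [6], bounds the regret on every time window. It combines a regret theorem for the base learner [7], a window bound for the mixture [6], [8], and a covering of the window by the lifetimes of experts [6], [9], [10]. Recent work still obtains switching bounds by quoting the results of [6] and [7]; see [11].

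Our proof also works on windows, but it needs less. We telescope a single inequality along the run of one expert. We then charge each sample $t$ of a window $[a,b]$ to expert $k$, where $k$ is the highest binary digit in which $t$ differs from $a-1$. Each expert is charged for at most one stretch of samples, at a cost of at most $2M^2\log(2T)$, and there are at most $\log_2(2T)$ experts. The underlying estimates are classical and are credited in Section V. No earlier regret bound is assumed.

Section II describes the setting and the algorithm. Section III treats a single run, and Section IV proves the theorem. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Preliminaries

### A. Signal Model and Log-loss

The samples $x_t\in[-1,1]$ are arbitrary. Before seeing $x_t$, the algorithm chooses an inverse variance $\theta_t\in[1,M]$, where $M>1$. It then incurs the Gaussian log-loss $l_t(\theta_t)$, where

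$$l_t(\theta)=\tfrac12x_t^2\theta-\tfrac12\log\theta+\tfrac12\log(2\pi).\tag{1}$$

Logarithms without a subscript are natural.

### B. The Algorithm

Expert $k\ge1$ begins a *run* of $2^k$ samples at every odd multiple of $2^{k-1}$. The number of experts present at time $t$ is therefore the number of binary digits of $t$,

$$N_t=\lfloor\log_2t\rfloor+1.$$

A run may start from any point of $[1,M]$. If $t$ is the $n^{th}$ sample of the run and $n<2^k$, then

$$\theta_{k,t+1}=\Pi_{[1,M]}\Big(\theta_{k,t}-\frac{2M^2}{n}\,l_t'(\theta_{k,t})\Big),\tag{2}$$

where $\Pi$ clips its argument to the indicated interval. The output is

$$\theta_t=\sum_{k=1}^{N_t}w_{k,t}\theta_{k,t},\qquad w_{k,t}=\frac{\tilde w_{k,t}}{\sum_{j=1}^{N_t}\tilde w_{j,t}}.\tag{3}$$

With $\lambda=2/M^2$ and $\tilde w_{1,1}=1$, the weights follow

$$\tilde w_{k,t+1}=\frac{t\,\tilde w_{k,t}e^{-\lambda l_t(\theta_{k,t})}+\gamma_t}{t+1},\qquad \gamma_t=\frac1{N_t}\sum_{j=1}^{N_t}\tilde w_{j,t}e^{-\lambda l_t(\theta_{j,t})}.\tag{4}$$

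An expert created at time $t+1$ has no earlier weight, so it receives $\gamma_t/(t+1)$. This convention is left implicit in [1], and Remark 1 covers the other natural one.

### C. The Notion of Regret

The $C$ contractions divide $\{1,\dots,T\}$ into at most $2C+1$ segments. The oracle uses a level $\theta_s^*\in[1,M]$ on segment $s$. Writing $s_t$ for the segment that contains $t$, the regret is

$$R_{T,S}=\sum_{t=1}^T\big(l_t(\theta_t)-l_t(\theta^*_{s_t})\big).\tag{5}$$

The range $[1,M]$ for the oracle is the one used in the projection step of [1]. Its upper limit is necessary: against a level $\theta^*>M$, the zero signal gives regret at least $\frac12\log(\theta^*/M)$ on every sample.

### D. A Change of Units

Put $z=\theta/M^2$, and define $z_t$ and $z_{k,t}$ accordingly. On $K=[M^{-2},M^{-1}]$, let $f_t(z)=\lambda l_t(M^2z)$. Then $f_t'(z)=x_t^2-1/\theta$ and $f_t''(z)=M^2/\theta^2$, so

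$$|f_t'|\le1\le f_t''\quad\text{on }K.\tag{6}$$

This is all we use about the loss. In the new units, the exponential factors in (4) are $e^{-f_t(z_{k,t})}$, and (2) becomes

$$z_{k,t+1}=\Pi_K\big(z_{k,t}-f_t'(z_{k,t})/n\big).\tag{7}$$

## III. Competing with a Single Contraction Level

We first compare the output of the mixture with a fixed level, starting from a time at which some expert begins a run.

**Lemma 1.** *Let $I\subseteq\{1,\dots,T\}$ consist of at most $2^{k-1}$ consecutive times, the first of which is an odd multiple of $2^{k-1}$. For every $\theta^*\in[1,M]$,*

$$\sum_{t\in I}\big(l_t(\theta_t)-l_t(\theta^*)\big)\le2M^2\log(2T).\tag{8}$$

*Proof.* Let

$$p_{k,t}=\frac{w_{k,t}e^{-f_t(z_{k,t})}}{\sum_{j=1}^{N_t}w_{j,t}e^{-f_t(z_{j,t})}},$$

with $p_{k,t}=0$ if $k>N_t$. Normalizing (4) gives, for $k\le N_{t+1}$,

$$w_{k,t+1}=\frac{tN_t\,p_{k,t}+1}{tN_t+N_{t+1}}.\tag{9}$$

Keeping one term of the numerator at a time, we get

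$$w_{k,t+1}\ge(t+1)^{-2},\qquad w_{k,t+1}\ge e^{-3/(2t)}p_{k,t}.\tag{10}$$

The first bound uses $N_t\le t$. The second uses $1+N_{t+1}/(tN_t)\le e^{3/(2t)}$, whose left side equals $3$ for $t=1$ and is at most $1+3/(2t)$ afterwards.

Expert $k$ begins a run at $\tau=\min I$. Put $u=\theta^*/M^2$ and $d_t=z_{k,t}-u$, and for $t\ge\tau$ define the potential

$$\Phi_t=\frac{t-\tau}{2}\,d_t^2-\log w_{k,t}\ \ge 0.$$

By (10) and $w_{1,1}=1$, we have $\Phi_\tau\le2\log T$.

Fix $t\in I$ and let $n=t-\tau+1$. Then $n\le t$, and $n<2^k$, so (7) applies. By (6), $(e^{-f_t})''=((f_t')^2-f_t'')e^{-f_t}\le0$. Jensen's inequality therefore bounds the denominator of $p_{k,t}$ by $e^{-f_t(z_t)}$, and (10) gives

$$f_t(z_t)-f_t(z_{k,t})\le\log\frac{p_{k,t}}{w_{k,t}}\le\log\frac{w_{k,t+1}}{w_{k,t}}+\frac3{2n}.\tag{11}$$

Next let $g=f_t'(z_{k,t})$. Clipping to $K$ does not increase the distance to $u\in K$, so

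$$d_{t+1}^2\le(d_t-g/n)^2\le d_t^2-\frac{2gd_t}{n}+\frac1{n^2}.$$

Taylor's theorem with $f_t''\ge1$ then gives

$$f_t(z_{k,t})-f_t(u)\le gd_t-\frac{d_t^2}2\le\frac{n-1}2d_t^2-\frac n2d_{t+1}^2+\frac1{2n}.\tag{12}$$

The sum of (11) and (12) is

$$f_t(z_t)-f_t(u)\le\Phi_t-\Phi_{t+1}+\frac2n.\tag{13}$$

Summing over $t\in I$, we obtain

$$\sum_{t\in I}\big(f_t(z_t)-f_t(u)\big)\le2\log T+2(1+\log T)\le4\log(2T).$$

Multiplying by $1/\lambda=M^2/2$ proves (8). $\square$

**Remark 1.** The update (4) enters the proof only through (10). One may instead divide by $N_{t+1}$ in $\gamma_t$, so that sharing preserves the total weight when an expert is created. Then $w_{k,t+1}=(tp_{k,t}+1/N_{t+1})/(t+1)$, which also satisfies (10). Lemma 1 and the theorem below hold under either convention.

## IV. Competing with Multiple Contraction Levels

A contraction may begin at any time and outlast the run that starts with it. The binary digits of the time index show which expert takes over.

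**Theorem 1.** *For every $1\le a\le b\le T$ and every $\theta^*\in[1,M]$,*

$$\sum_{t=a}^b\big(l_t(\theta_t)-l_t(\theta^*)\big)\le\frac{2}{\log2}M^2\log^2(2T).\tag{14}$$

*Consequently,*

$$R_{T,S}\le\frac2{\log2}M^2(2C+1)\log^2(2T)\le7M^2(2C+1)\log^2(2T).\tag{15}$$

*Proof.* Write $0,1,\dots,T$ with $N_T$ binary digits, where digit $k$ has value $2^{k-1}$. Partition $\{a,\dots,b\}$ into $I_1,\dots,I_{N_T}$ by placing $t$ in $I_k$ when $k$ is the highest digit in which $t$ differs from $a-1$. Since $t>a-1$, the two numbers have the form

$$a-1=(P\,0\,{*}\cdots{*})_2,\qquad t=(P\,1\,{*}\cdots{*})_2,$$

where $P$ is the string of digits of $a-1$ above digit $k$, and the stars stand for the $k-1$ lower digits.

A nonempty $I_k$ thus consists of all integers $(P\,1\,{*}\cdots{*})_2$ that do not exceed $b$. These are at most $2^{k-1}$ consecutive times. The first is $(P\,1\,0\cdots0)_2$, an odd multiple of $2^{k-1}$. By Lemma 1, each $I_k$ contributes at most $2M^2\log(2T)$, and $N_T\le\log_2(2T)$ gives (14).

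Adding (14) over the at most $2C+1$ segments gives (15), since $2/\log2<3$. $\square$

For example, take $[a,b]=[11,27]$, so that $a-1=(01010)_2$. Sample $11$ is charged to expert $1$, samples $12$–$15$ to expert $3$, and samples $16$–$27$ to expert $5$.

## V. Comparisons

### A. The Original Proof

Inequality (15) is [1, Theorem 3]. It also recovers the sharper constant $2/\log2$ from the intermediate line (73) of [1]. The original argument passes through two earlier theorems and four lemmas, which are replaced as follows.

| Step in [1] | In this proof |
|---|---|
| Static regret of an expert (Theorem 1) and a bound by the total weight (Lemma 1) | One telescoping sum, from (13) |
| Expansion of the total weight over expert sequences (Lemma 2) | Not needed |
| Concavity over run lengths and recombination (Lemma 3, Theorem 2) | Not needed |
| Construction of a sequence, switch count and concavity over segment lengths (Lemma 4) | One set $I_k$ for each binary digit |

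The shorter route also avoids two steps of [1] that need repair. Identity (49) there assumes that sharing preserves the total weight, which fails for (4) when an expert is created. Our formula (9) is exact at those times too. Also, the bound in [1, Lemma 4] equals zero when $T=2C+1$, although the quantity it bounds is at least one.

### B. Proofs for Related Algorithms

The papers [3]–[5] analyze related mixtures through the weights of expert sequences. In particular, [5] reaches the order $S\log^2(T/S)$ for $S$ segments with different transition weights. That derivation assumes the regret bound of the base learner and imports the sequence-weight lemma from [4]. It then bounds the expert regret, the mixture regret and the number of restarts separately.

The closest earlier argument is that of Hazan and Seshadhri [6], and its ideas are present in ours. Bounding the regret on a window through the logarithm of one weight, as in (11), comes from [6] and is developed for Fixed Share in [8]. Inequality (12) is the gradient step of Hazan, Agarwal and Kale [7]. The potential has a known interpretation as well: $e^{-\Phi_t}$ is a weighted, unnormalized Gaussian evaluated at $u$, in line with the view of gradient descent as exponential weights [12].

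The sets $I_k$ form the standard dyadic decomposition. They are initial parts of the compact geometric covering intervals of [10], and the same partition is built piece by piece in [9, Lemma 12]. Such covering arguments repeatedly select a next expert, prove that the pieces grow or shrink geometrically, and deduce their number. The digit rule gives all the pieces at once and indexes them by the experts, so the recursion and the length estimate disappear. Likewise, (13) replaces the separate regret theorems for the base learner and the mixture.

Our contribution is this shorter derivation for the algorithm of [1]. We claim no new regret rate.

## VI. Conclusion

We proved the main theorem of [1] from the one-step inequality (13) and a comparison of binary digits. The proof explains the two logarithms in the bound: one is the cost of following a run, and the other is the number of experts. Since (14) holds on every window, the guarantee applies to each contraction individually, whatever the signal did before it.
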